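# The Capacity of a Ward: Stability When Waiting Patients Deteriorate

Claude

*Autonomous unpublished manuscript*

**Abstract.**

**Problem definition:** In the hybrid hospital model of Zychlinski, Mendelson and Daw, patients recover as Brownian motions under treatment and get worse in transit. A design counts as feasible if its offered load does not exceed its resources. We ask how many beds a ward with offered load $R$ needs if patients also get worse while waiting for one.

**Methodology/results:** We assume Poisson arrivals with bounded health scores and no abandonment or death. Each unit of waiting adds $\kappa>0$ units of expected treatment time. If treatment is never interrupted, then for every number of beds $n$ and every positive load, every schedule leaves a backlog that grows linearly in time. Costless swaps between beds and the queue make stability possible. For noiseless recovery, identical patients and $R<n$, treating the healthiest first is stable if $n\log(n/R)-n+R>\log(1+\kappa)$, and unstable under the reverse strict inequality. For Brownian recovery, the fewest beds with which any policy is stable is $R+\beta\sqrt R+o(\sqrt R)$ as the arrival rate grows. The constant $\beta>0$ is the value of a convex Gaussian control problem and lies between two explicit functions of $\kappa$.

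**Managerial implications:** In this model, a square-root safety margin and the ability to swap patients are both needed for a steady state to exist. A workload calculation reveals neither requirement.

## 1. Introduction

Zychlinski, Mendelson and Daw (2024), henceforth ZMD, study hospitals that treat some patients at home and call them in if they get worse. Their central observation is that time without treatment creates work: a patient deteriorates on the way to the hospital and then stays longer. They size the hospital by comparing its offered load with its resources. They view real-time measures, such as swapping patients when the ward is full, as second-order refinements of that design.

A patient who reaches a full ward is also without treatment. If the deterioration continues, then congestion creates work, which creates more congestion. The load now depends on the schedule, and the basic planning question is open again: how many beds are enough?

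We add this one feature to ZMD's on-site ward and obtain three results.

- **Without swaps, no number of beds is enough.** For every $n$ and every positive arrival rate, the untreated backlog grows linearly under every schedule that does not interrupt treatment. This includes schedules that know the future (Theorem 1).

- **An exact threshold for noiseless recovery.** With swaps, treating the healthiest patients first is stable when $R<n$ and $n\log(n/R)-n+R>\log(1+\kappa)$. For identical patients, this boundary cannot be improved by any policy that keeps treating those who have recovered past their arrival score (Theorem 2).

- **The minimal number of beds for Brownian recovery.** Over all non-anticipating policies, the least stabilizable number of beds is $R+\beta\sqrt R+o(\sqrt R)$. We characterize $\beta$, bound it explicitly, and construct policies that approach it (Theorem 3).

Section 2 reviews related work and Section 3 gives the model. Section 4 contains preliminary results, Section 5 the main theorems, and Section 6 a discussion. The proofs are in the appendix.

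## 2. Literature Review

This paper draws on two streams of work: queues in which delay lengthens service, and scheduling with deteriorating jobs.

In the first stream, Whitt (1990) and Boxma and Vlasiou (2007) study single-server, first-come first-served queues whose service times depend linearly on the wait. The instability of that discipline with one bed is essentially contained in Whitt's analysis. Chan et al. (2017) document the effect of delay on intensive care stays and bound the workload of a multi-server model. Selen et al. (2016) and D'Auria et al. (2022) analyze models in which the service rate changes once the wait passes a threshold. Dong et al. (2015) find bistability in a many-server model with slowdown and abandonment. Dong et al. (2025) compute multiclass schedules under slowdown by approximate dynamic programming. To our knowledge, the minimal stabilizable number of servers under linear deterioration has not been determined before.

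In the second stream, it is well known that clearing linearly deteriorating jobs takes time exponential in their number (Browne and Yechiali 1990; see Gkikas et al. 2023 for release times). Our Lemma 1 is a version of this fact. That literature concerns finite job sets, whereas we study an unending arrival stream.

Our proofs borrow several ideas. Theorem 2 uses Crommelin's (1932) recursion for the M/D/$n$ queue, and its threshold has the form of the survival criterion for a branching random walk with a barrier (Biggins et al. 1991). Theorem 3 uses the scaling of Halfin and Whitt (1981). Following Reed (2009), it writes the census as an infinite-server term plus a convolution of the queue. Its objective is the formula of Rockafellar and Uryasev (2000) for conditional value-at-risk.

## 3. Modeling a Ward with Deteriorating Patients

### 3.1. Dynamics of the Health Score

In ZMD, an on-site patient's health score has drift $-\theta_H$ and diffusion coefficient $\sigma_H$, and the patient leaves when it reaches zero. During travel, the score rises at mean rate $\theta_T$. We assume that it rises at the constant rate $\theta_T$ while the patient waits. Divide all scores by $\theta_H$ and put
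$$\kappa=\theta_T/\theta_H>0,\qquad \sigma=\sigma_H/\theta_H\ge0 .$$

Patients reach a ward of $n$ beds as a Poisson process of rate $\lambda$. They carry i.i.d. scores $\xi\in(0,\bar x]$ and independent standard Brownian motions $B$. After time $u$ in a bed and time $v$ waiting, a patient's score is
$$y=\xi-u+\sigma B(u)+\kappa v. \tag{1}$$
The offered load is $R=\lambda\,\mathbb E\xi$.

ZMD's network produces this input under any fixed call-in thresholds, provided that arrivals are Poisson, remote resources are ample, and deterioration in transit equals its mean. Then $R$ is their on-site workload $W_H$.

### 3.2. Policies and Stability

A *schedule* places at most $n$ patients in beds at each time. A *swap* moves a patient from a bed back to the queue, instantly and at no cost.

A *policy* is a non-anticipating, possibly randomized, schedule. Formally, it is adapted to a filtration in which future arrivals are independent of the past and the processes $B_i(u_i(t))$ are orthogonal martingales. Here $u_i(t)$ is the bed time that patient $i$ has received by time $t$.

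Let $N(t)$ be the number of patients present and $Q(t)$ the number waiting. A *steady state* is a policy on the whole time axis, jointly stationary with the input, with $\mathbb EN(0)<\infty$. A rule is *stable* if it has a steady state. Let $n^*(R)$ be the least number of beds for which some steady state exists.

The *free ward* has the same input and infinitely many beds. Its census $X(t)$ is Poisson with mean $R$.

## 4. Preliminary Analyses: Workload and Backlog

### 4.1. Accounting for the Work Created by Waiting

**Proposition 1.** *In any steady state, $\mathbb E[N-Q]=R+\kappa\,\mathbb EQ$. Consequently,*
$$n-R\ \ge\ \kappa\,\mathbb EQ\ \ge\ \kappa\,\mathbb E(X-n)^+>0 .$$

In an ordinary queue, the mean queue length diverges as the load approaches capacity. Here it is at most $(n-R)/\kappa$ in every steady state, so instability comes without that warning.

### 4.2. Clearing a Backlog

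Fix $x_0>0$ with $\mathbb P(\xi\ge2x_0)>0$. Call a patient *slow* if $\xi\ge 2x_0$ and $\sigma B(u)\ge-x_0-u$ for all $u\ge0$. Slow patients form a Poisson process of some rate $\lambda'>0$. By (1), without swaps, a slow patient admitted after waiting $v$ keeps the bed for at least $\delta(1+v)$, where $\delta=\min\{x_0,\kappa,1\}/2$.

**Lemma 1.** *There is $c_1=c_1(n,\delta)$ such that, under any schedule without swaps and for any $s\ge2$, at most $c_1\log s$ of the slow patients waiting at a given time are admitted within the next $s$ time units.*

With swaps, occasional backlogs can be absorbed by treating the newest patients first.

**Lemma 2.** *Suppose that an initially empty unit with $k$ beds always treats its $k$ most recent entrants. At time $i\Delta$, $i\ge1$, at most $F_i$ patients enter, with scores at most $\bar y$. The $F_i$ are identically distributed, and each is independent of the unit's earlier history. Put $w=(2+2\kappa)^{1/k}$. If*
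$$\bar y\,(\mathbb Ew^{F_1}-1)<\Delta/2,$$
*then the time averages of the unit's expected census are bounded.*

## 5. Determining the Number of Beds

### 5.1. Ruling Out Stability Without Swaps

**Theorem 1.** *Fix any $n\ge1$, $\lambda>0$, $\kappa>0$, $\sigma\ge0$ and score distribution. There is $c>0$ such that, almost surely, for all large $t$ and every schedule without swaps, at least $ct$ of the patients arriving in $[0,t]$ have not been admitted by time $t$.*

A burst of order $\log s$ arrivals forces someone to wait for time $s$. Admitting that patient blocks a bed for a time of order $s$, during which smaller bursts block the other beds one by one. Refusing such patients lets them accumulate instead.

### 5.2. Identifying the Exact Threshold Under Noiseless Recovery

Let $\sigma=0$. The *healthiest-first* policy gives the beds to the $n$ patients with the lowest scores. Put
$$I(n,R)=n\log(n/R)-n+R .$$

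**Theorem 2.** *Let $\sigma=0$.*

1. *If $R<n$ and $I(n,R)>\log(1+\kappa)$, then healthiest-first is stable for every bounded score distribution, and $\mathbb E(n/R)^{N}<\infty$.*
2. *Suppose that all patients arrive with the same score $x$. If there is a steady state in which no patient with a score below $x$ waits, then $R<n$ and $I(n,R)\ge\log(1+\kappa)$. This applies in particular to healthiest-first.*

The boundary is $n=R+\sqrt{2R\log(1+\kappa)}+O(1)$. Several of ZMD's examples have $\kappa=2$. With that value and $R=100$ of identical patients, healthiest-first is stable with 116 beds and unstable with 115.

### 5.3. Identifying the Minimal Capacity Under Brownian Recovery

Now let $\sigma>0$. Let $\tau_y$ be the time that $-u+\sigma B(u)$ takes to fall by $y$. Write $g_y$ for its density and $p_t(y)=\mathbb P(\tau_y>t)$, which equals 1 for $t\le0$. One unit of waiting at score $y$ raises the expected census $t$ time units later by
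$$k_y(t)=g_y(t)+\kappa\,\partial_yp_t(y),\qquad \int_0^\infty k_y(t)\,dt=1+\kappa .$$
Thus the choice of who waits determines when the extra occupancy occurs, but not its total.

Let $\mu$ be the probability measure for which scores in the free ward have intensity $R\mu$. Let $(Z_s(t))_{s\le t}$ be the centered Gaussian field with
$$\operatorname{Cov}\big(Z_s(t),Z_{s'}(t')\big)=\int p_{t-s}\,p_{t'-s}\,d\mu\qquad(s\le s').$$
It is the limit of the time-$s$ forecast of $(X(t)-R)/\sqrt R$. Write $Z(t)=Z_t(t)$, a standard normal variable.

A *control* is a process $q_t$ of finite measures on $(0,\infty)$ whose total mass satisfies $\mathbb E|q_0|<\infty$. It must be jointly stationary with $Z$, and $q_t$ must be determined by the forecasts made up to time $t$. Put
$$Kq(t)=\int_{-\infty}^t\!\int k_y(t-s)\,q_s(dy)\,ds$$
and define the convex program
$$\beta=\inf_{z\in\mathbb R,\ q}\Big\{z+(1+\kappa)\,\mathbb E\big(Z(0)+Kq(0)-|q_0|-z\big)^+\Big\}. \tag{2}$$

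The control uses the forecasts to decide who waits. Any remaining excess over $z$ is covered by making very sick patients wait. Their extra occupancy comes so late, and is so dispersed, that it acts as a constant load. That load is the second term of (2).

**Theorem 3.** *Fix $\kappa>0$, $\sigma>0$ and a bounded score distribution, and let $\lambda\to\infty$. Then*
$$n^*(R)=R+\beta\sqrt R+o(\sqrt R).$$
*Moreover, $0<\beta_-\le\beta\le\beta_+\le\sqrt{2\log(1+\kappa)}$, where*
$$\beta_-=\kappa\,\mathbb E(Z(0)-\beta_-)^+,\qquad \beta_+=(1+\kappa)\,\phi\Big(\Phi^{-1}\Big(\frac{\kappa}{1+\kappa}\Big)\Big),$$
*and $\phi,\Phi$ are the standard normal density and distribution function.*

The bounds depend on neither $\sigma$ nor the score distribution. For $\kappa=2$ they are about $0.44$ and $1.09$. Both are asymptotic to $\sqrt{2\log\kappa}$ as $\kappa\to\infty$.

## 6. Discussion and Conclusion

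When waiting harms patients as travel does, offered load does not determine feasibility. A large Brownian ward with ZMD workload $W_H$ needs about $W_H+\beta\sqrt{W_H}$ beds, and it must be able to interrupt treatment.

These conclusions have limits. They concern patients who receive no care while waiting, whereas ZMD's swap sends a patient to remote care and so presumes that such care is available. Deterioration is linear and, as in ZMD, nobody dies. Our policies are therefore capacity benchmarks and are not clinical recommendations. Theorem 1 does survive deaths and transfers from the queue, if those patients count as not admitted. However, its proof gives a very small constant $c$.

We have no closed form for $\beta$ and no convergence rate in Theorem 3. The capacity of a ward with costly swaps is also open.

## References

Biggins JD, Lubachevsky BD, Shwartz A, Weiss A (1991) A branching random walk with a barrier. *Ann. Appl. Probab.* 1.

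Boxma OJ, Vlasiou M (2007) On queues with service and interarrival times depending on waiting times. *Queueing Systems* 56.

Browne S, Yechiali U (1990) Scheduling deteriorating jobs on a single processor. *Oper. Res.* 38.

Chan CW, Farias VF, Escobar GJ (2017) The impact of delays on service times in the intensive care unit. *Management Sci.* 63.

Crommelin CD (1932) Delay probability formulae when the holding times are constant. *Post Office Electr. Engrs. J.* 25.

D'Auria B, Adan IJBF, Bekker R, Kulkarni V (2022) An M/M/c queue with queueing-time dependent service rates. *Eur. J. Oper. Res.* 299.

Dong J, Feldman P, Yom-Tov GB (2015) Service systems with slowdowns: Potential failures and proposed solutions. *Oper. Res.* 63.

Dong J, Görgülü B, Sarhangian V (2025) Multiclass queue scheduling under slowdown: An approximate dynamic programming approach. arXiv:2501.10523.

Ethier SN, Kurtz TG (1986) *Markov Processes: Characterization and Convergence*. Wiley.

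Gkikas A, Letsios D, Radzik T, Steinhöfel K (2023) New bounds for time-dependent scheduling with uniform deterioration. arXiv:2307.00627.

Halfin S, Whitt W (1981) Heavy-traffic limits for queues with many exponential servers. *Oper. Res.* 29.

Last G, Penrose M (2017) *Lectures on the Poisson Process*. Cambridge University Press.

Massart P (1990) The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18.

Reed J (2009) The G/GI/N queue in the Halfin–Whitt regime. *Ann. Appl. Probab.* 19.

Rockafellar RT, Uryasev S (2000) Optimization of conditional value-at-risk. *J. Risk* 2.

Selen J, Adan IJBF, Kulkarni VG, van Leeuwaarden JSH (2016) The snowball effect of customer slowdown in critical many-server systems. *Stochastic Models* 32.

Whitt W (1990) Queues with service times and interarrival times depending linearly and randomly upon waiting times. *Queueing Systems* 6.

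Zychlinski N, Mendelson G, Daw A (2024) The hybrid hospital: Balancing on-site and remote hospitalization. arXiv:2408.12431.

## Appendix A. Proofs

### Proof of Proposition 1

By Little's law, a typical patient's total bed time $u$ and total wait $v$ have finite means. Optional stopping in (1) gives $\mathbb Eu=\mathbb E\xi+\kappa\mathbb Ev$. Multiplying by $\lambda$ gives the identity, and $N-Q\le n$ gives the first inequality. By (1), each patient needs at least as much bed time as in the free ward. Hence $N\ge X$ and $Q\ge(X-n)^+$. ∎

### Proof of Lemma 1

Take the given time to be 0. At most $n$ of these patients are in beds at time $s$. Let $d_1\le\dots\le d_j\le s$ be the discharge times of the others who were admitted.

The bed time $u$ of the $i$th satisfies $u\ge\delta(1+d_i-u)$, so $u\ge\delta(1+d_i)/2$. Put $S_i=\sum_{l\le i}(1+d_l)$. The first $i$ treatments fit into $[0,d_i]$, so
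$$\tfrac\delta2S_i\le nd_i\le n(S_i-S_{i-1}).$$
Thus $(1+\delta/2n)^{j-1}\le S_j\le2ns/\delta$, and $j+n\le c_1\log s$. ∎

### Proof of Lemma 2

Number the $H$ patients present from oldest to newest, and let $V=\sum_{i\le H}w^iy_i$. A discharge can only decrease $V$. If $H\ge k$, the drift of $V$ is
$$-\sum_{H-k<i\le H}w^i+\kappa\sum_{i\le H-k}w^i\le-\frac{w^{H+1}}{2(w-1)}.$$
If $H<k$, the drift is nonpositive. In both cases it is at most $\frac w{w-1}\cdot\frac12(w^k-w^H)$.

A batch adds at most $\frac w{w-1}\bar y\,w^H(w^{F_i}-1)$. Since $H$ does not increase between batches, $w^{H(i\Delta-)}$ is at most the average of $w^H$ over the preceding interval. As $V\ge0$, summing over $j$ intervals gives
$$\Big(\frac12-\frac{\bar y(\mathbb Ew^{F_1}-1)}\Delta\Big)\,\mathbb E\int_0^{j\Delta}w^{H(t)}dt\le\frac{j\Delta w^k}2 .\qquad∎$$

### Proof of Theorem 1

*Bursts.* For $s\ge2$, put $j=\lceil2(c_1\log s+n+1)\rceil$. An *$s$-burst* is an interval of length $\delta j/2n$ with at least $j$ slow arrivals. Each bed admits at most $1+j/2n$ slow patients during it. So more than $c_1\log s$ of these arrivals are waiting at its end. By Lemma 1, one of them waits longer than $s$.

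With $a=\lambda'\delta/2n$, a given interval of this length is an $s$-burst with probability at least
$$e^{-aj}(aj)^j/j!\ge(ae^{-a})^j\ge s^{-c_2},$$
for a constant $c_2>0$.

*Good windows.* Take $s_0$ large and put $s_{i+1}=s_i^{c_2+3}$ for $0\le i\le n$. Cut time into windows of length $H=s_{n+1}$. Call a window *good* if, for each $i\le n$, each of its subintervals of length $\delta s_{i+1}/2$ contains $s_0$ disjoint $s_i$-bursts. Goodness depends only on the input.

A piece of length $\delta s_{i+1}/4$ contains at least $s_i^{c_2+2}$ disjoint candidate intervals. The number of bursts among them is binomial with mean at least $s_0^2$, so it is below $s_0$ with probability at most $e^{-s_0^2/8}$. It suffices to check polynomially many pieces in $s_0$. Hence, for large $s_0$, windows are independently good with probability greater than $1/2$.

*A good window forces a backlog.* We claim that, at some time in a good window, $s_0$ slow patients who arrived in it are waiting together. Suppose not.

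Let $J$ be a subinterval of length $\delta s_{i+1}$. Its first half contains the arrivals of $s_0$ slow patients who each wait longer than $s_i$. They are not all waiting at the midpoint, so one is admitted in the first half. That patient occupies a bed throughout an interval $J'\subset J$ of length $\delta s_i$.

Apply this for $i=n,n-1,\dots,0$, each time inside the preceding $J'$. Each new patient arrives while the earlier ones are already in beds. So $n+1$ distinct patients occupy beds at once, a contradiction.

*Conclusion.* Put $s_*=\exp(s_0/2c_1)$. By the claim and Lemma 1, every good window contains the arrival of a slow patient who waits longer than $s_*$. Almost surely, $[0,t]$ contains at least $t/2H$ good windows for all large $t$. At most $n(1+t/\delta s_*)$ such patients can be admitted by time $t$. Since $H$ is polynomial in $s_0$, we may choose $s_0$ with $n/\delta s_*\le1/4H$. The theorem follows with $c=1/5H$. ∎

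### Proof of Theorem 2

*Part 1.* Treated scores fall and waiting scores rise, so the policy changes its assignment only at arrivals and discharges. Put $w=n/R$ and
$$\omega(y)=\exp\{-\lambda(w-1)\mathbb E(\xi-y)^+\}.$$
Then $\omega\le1$, $\ \omega'(y)=\lambda(w-1)\mathbb P(\xi>y)\omega(y)$, and $w^{-n}=e^{-I}\omega(0)$, where $I=I(n,R)$.

Let $y_1\ge\dots\ge y_N$ be the scores, with $y_1=0$ if the ward is empty. Let $N_y$ be the number of scores above $y$. Define $a_k>0$ by $a_1+\dots+a_k=w^k$, and put
$$V=\int_0^{y_1}\omega(y)w^{N_y}dy=\sum_{k\le N}a_k\int_0^{y_k}\omega .$$
For $N\ge1$, the drift of $V$ has three parts.

- If everyone were treated, the motion of the scores would contribute
$$-\sum_ka_k\omega(y_k)=-\omega(0)w^N-\int_0^{y_1}\omega'(y)w^{N_y}dy .$$
- The waiting of the $(N-n)^+$ sickest adds at most $(1+\kappa)w^{N-n}=(1+\kappa)e^{-I}\omega(0)w^N$.
- Arrivals contribute
$$\int_0^{y_1}\omega'(y)w^{N_y}dy+\lambda w\int_{y_1}^\infty\mathbb P(\xi>y)\omega(y)\,dy .$$
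The last term is at most $n\mathbf 1\{y_1<\bar x\}$.

The two integrals involving $\omega'$ cancel. Put $\eta=\omega(0)(1-(1+\kappa)e^{-I})\in(0,1)$. In every state, including the empty one, the drift is at most
$$-\eta w^N+(n+1)\mathbf 1\{y_1<\bar x\}.$$

Start empty and apply Dynkin's formula. The time averages of $\mathbb Ew^N$ are at most $(n+1)/\eta$, and those of $\mathbb P(y_1<\bar x)$ are at least $\eta/(n+1)$. By Markov's inequality, for some $j$ the time averages of $\mathbb P(y_1<\bar x,\ N\le j)$ are bounded away from zero.

From any such state, the ward empties within a bounded time if nobody arrives. It is therefore empty for a positive expected fraction of the time, so its regeneration cycles have finite mean. The stationary version is a steady state with $\mathbb Ew^N\le(n+1)/\eta$.

*Part 2.* Proposition 1 gives $R<n$. Let $M(t)$ be the number of scores above $x$. Scores have derivative $-1$ or $\kappa$ almost everywhere, so at almost every time no score equals $x$. The patients present at time $t+x$ are exactly the $M(t)$ patients above $x$ and the later arrivals. Hence
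$$N\overset d=M+\Pi,$$
where $\Pi$ is Poisson with mean $R$ and independent of $M$.

For an integer $k\ge0$, consider $\sum_{j>k}(y_j-x)^+$. This process is stationary and absolutely continuous, with integrable derivative. By the ergodic theorem, its derivative has mean zero.

The sum over all $j$ has derivative $(1+\kappa)Q-M$. The sum over $j\le k$ has derivative at most $(1+\kappa)(Q\wedge k)-M\wedge k$. Subtracting gives
$$\mathbb E(M-k)^+\ge(1+\kappa)\mathbb E(Q-k)^+\ge(1+\kappa)\mathbb E(N-n-k)^+ .$$
Thus $h(k)=\mathbb E(M-k)^+$, defined for $k\in\mathbb Z$, satisfies $0<h(0)<\infty$ and
$$h(k)\ge(1+\kappa)\,\mathbb Eh(k+n-\Pi)\qquad(k\ge0).$$

Iterate along the random walk $S_j$ with steps $n-\Pi$, and keep only the paths that return to zero:
$$1\ge(1+\kappa)^j\,\mathbb P(S_1,\dots,S_{j-1}\ge0,\ S_j=0)\ge(1+\kappa)^j\,\frac{\mathbb P(S_j=0)}j .$$
The last step holds because every path ending at zero has a nonnegative cyclic shift. Stirling's formula gives $\mathbb P(S_j=0)\sim e^{-jI}/\sqrt{2\pi jn}$. Letting $j\to\infty$ yields $I\ge\log(1+\kappa)$.

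Under healthiest-first, a score crosses below $x$ only while it is among the $n$ lowest. So at most $n$ scores are below $x$, and all those patients are treated. ∎

### Proof of Theorem 3

We use three published results.

- **Martingale limit theorem** (Ethier and Kurtz 1986, Theorem 7.1.4). Consider square-integrable martingales starting at zero, with jumps bounded by constants that tend to zero. If their predictable brackets converge in probability to continuous deterministic functions, they converge in law to the Gaussian martingale with those brackets.
- **DKW inequality** (Massart 1990). For $j$ i.i.d. variables, the number exceeding $t$ is within $x$ of its mean for all $t$, with probability at least $1-2e^{-2x^2/j}$.
- **Poincaré inequality** (Last and Penrose 2017, Theorem 18.7). For a square-integrable functional $G$ of a Poisson process with intensity measure $\rho$, we have $\operatorname{Var}G\le\int\mathbb E(D_xG)^2\rho(dx)$. Here $D_xG$ is the change caused by adding the point $x$.

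We also use three elementary facts about Brownian first passage.

**(F1)** The process $(\tau_y)$ is a driftless subordinator with $\mathbb E\tau_y=y$. The tail $\pi$ of its Lévy measure is thus a probability density, and $\partial_yp_t(y)=(g_y*\pi)(t)$. So $k_y=g_y*k_0$, where $k_0=\delta_0+\kappa\pi$. The map $y\mapsto k_y$ is continuous in $L^1$ on $(0,\infty)$ and weakly continuous at 0.

**(F2)** For fixed $h,h'$, we have $\|g_{y+h'}(\cdot-h)-g_y\|_1\to0$ as $y\to\infty$. This follows from Scheffé's lemma, since the density of $(\tau_y-y)/\sqrt y$ converges to a normal density.

**(F3)** For $y>0$, $p_t(y)$ is smooth in $(t,y)$. It and its derivatives decay exponentially as $t\to\infty$, locally uniformly in $y$. The measure $\mu$ has a positive density, proportional to $e^{-2y/\sigma^2}$ for $y>\bar x$.

#### The lower bound

Take steady states with $R\to\infty$ and $b_R=(n-R)/\sqrt R\to b<\infty$. We show that $b\ge\beta$.

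*Step 1: a linear equation.* Let $q^R_t=R^{-1/2}\sum_{i\text{ waiting}}\delta_{y_i(t)}$. Proposition 1 gives $\kappa\mathbb E|q_0^R|\le b_R$. For $\psi\in C_c^\infty(\mathbb R)$, put
$$f(s,y)=\int_s^\infty\psi(t)p_{t-s}(y)\,dt .$$
Along a patient's path, $f$ has drift $-\psi(s)$ in a bed and $-\psi(s)+\int\psi(s+t)k_y(t)dt$ in the queue. It vanishes at discharge. Summing Itô's formula over patients gives
$$\int\psi(t)\frac{N(t)-R}{\sqrt R}\,dt=Z^R_\infty(\psi)+\int\psi(t)Kq^R(t)\,dt. \tag{3}$$
Here, with $A_i$ the arrival times, $Z_s^R(\psi)$ is the martingale defined by
$$\sqrt R\,Z_s^R(\psi)=\sum_{A_i\le s}f(A_i,\xi_i)-\lambda\int_{-\infty}^s\mathbb Ef(r,\xi)\,dr+\sigma\sum_i\int_{-\infty}^s\partial_yf(r,y_i(r))\,dB_i(u_i(r)).$$

*Step 2: the limiting noise does not depend on the policy.* The random part of the bracket of $Z^R_s(\psi)$ is
$$R^{-1}\int\sum_{i\text{ in bed}}h(r,y_i(r))\,dr,\qquad h=\sigma^2(\partial_yf)^2\mathbf 1\{r\le s\}.$$
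By (F1), $y\mapsto h(\cdot,y)$ is bounded and continuous in $L^1(\mathbb R)$.

Compare this quantity with its value in the free ward. A typical patient's total wait $v$ has mean $\mathbb EQ/\lambda\to0$, and the extra bed time has mean $\kappa\mathbb Ev$. At equal bed times, the clock and the score exceed their free values by at most $v$ and $\kappa v$. Campbell's formula and dominated convergence show that the difference tends to zero in $L^1$. In the free ward, the quantity is a normalized Poisson sum and converges in $L^1$ to its mean.

In the free ward, $Z_s^R(\psi)$ is the centered and scaled conditional mean of $\int\psi X$. It therefore has the covariances of $Z_s(\psi):=\int\psi(t)Z_{s\wedge t}(t)\,dt$. These variances vanish as $s\to-\infty$, and all jumps are $O(R^{-1/2})$. By polarization and the martingale limit theorem, $Z^R\Rightarrow Z$ under the given policies.

*Step 3: passing to the limit.* View $q^R_t(dy)\,dt$ as a random measure on $\mathbb R\times[0,\infty]$, and $Kq^R(t)\,dt$ as one on $\mathbb R$. Their intensities are bounded. Along a subsequence, they converge vaguely in law, jointly with $Z^R$, to a stationary triple $(q,\Lambda,Z)$.

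Let $\mathcal F_s$ be generated by the triple before time $s$. By $L^2$-boundedness, each $Z_s(\psi)$ is an $\mathcal F_s$-martingale. Its bracket is deterministic, so Lévy's characterization shows that the increments of $Z$ after $s$ are independent of $\mathcal F_s$.

Write $|q|$ for the time marginal and $\iota$ for mean mass per unit time. The process $(N-Q-R)/\sqrt R$ is at most $b_R$ and has mean $\kappa\mathbb E|q_0^R|$. Apply (3), and then Fatou's lemma both to $b_R$ minus this process and to $|q^R|$. This gives
$$Z(t)\,dt+\Lambda-|q|\le b\,dt,\qquad \iota(\Lambda)\ge(1+\kappa)\,\iota(q). \tag{4}$$

Split $q=q'+q''$, where $q''$ is the part at $y=\infty$. Let $\chi_L$ be a decreasing continuous cutoff equal to 1 on $[0,L]$ and 0 beyond $L+1$. By (F1) and the exponential tails, $K(\chi_Lq^R)$ converges, jointly with the triple, to $K(\chi_Lq)$.

The remainder $K((1-\chi_L)q^R)$ is nonnegative. Shifting $\psi$ by $h$ changes its integral against this remainder, in $L^1$, by at most
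$$\|\psi\|_1\,\frac{b_R}\kappa\,\sup_{y\ge L}\|k_y(\cdot-h)-k_y\|_1 .$$
By (F1) and (F2), this vanishes as $L\to\infty$. Hence $\Lambda-Kq'$ is almost surely translation invariant:
$$\Lambda=Kq'+m\,dt$$
for a random constant $m\ge0$. This constant is $\mathcal F_s$-measurable for every $s$, so it is independent of $Z$. By (4), $\mathbb Em\ge(1+\kappa)\iota(q'')$.

*Step 4: extracting a control.* Take conditional expectations given $Z$ in the first inequality of (4). Then $m$ becomes $\mathbb Em$. The measures $q'$ and $q''$ become stationary measures adapted to the forecasts, because future increments of $Z$ are independent of $\mathcal F_s$.

Delete the mass at $y=0$. This preserves the inequality, since $k_0\ge\delta_0$. Then keep only the parts that are absolutely continuous in time, which can only lower the convolution term. We obtain a control $\bar q$ and a stationary process $r_t\ge0$, with $\mathbb Er_0\le\iota(q'')$, such that
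$$Z(0)+K\bar q(0)-|\bar q_0|-(b-\mathbb Em)\le r_0 .$$
Taking $z=b-\mathbb Em$ in (2) gives $\beta\le b-\mathbb Em+(1+\kappa)\iota(q'')\le b$.

#### The upper bound

We implement a nearly optimal control in a main ward and send its rare overflow to small reserves governed by Lemma 2. Constants $c,C>0$ may depend on everything except $R$.

*Step 1: a simple control.* Fix $\varepsilon>0$. By (F1), a control can be restricted to a compact range of scores and moved onto a finite grid with a small change in (2). Each coordinate can then be approximated in $L^1$ by a cylinder function. So we can choose $z$, $\nu$ and $q_t=\sum_{j\le J}\gamma_j(t)\delta_{y_j}$ with
$$\nu>\mathbb E(Z(0)+Kq(0)-|q_0|-z)^+,\qquad z+(1+\kappa)\nu<\beta+\varepsilon .$$
Each $\gamma_j(t)$ is a fixed nonnegative, bounded, Lipschitz function of finitely many forecasts $Z_{t-r}(t-r+r')$, with $r,r'\ge0$.

*Step 2: scales.* Divide time into *slots* of a small fixed length $d$, chosen in Step 5. Group them into *periods* of length $\ell_0$. Put
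$$L=\tfrac{\sigma^2}{20}\log R,\qquad \ell\sim C_0\log R,\qquad\ell_0\sim c_0\log R,$$
where $\ell$ and $\ell_0\le\ell/4$ are multiples of $d$.

Give each patient two independent Brownian motions $B,B'$ and an independent uniform label modulo $\ell/d$. Call the patient *regular* if both motions satisfy the following on $[0,\ell]$:

- $|\sigma B(u)|\le\ell/10$;
- $-u+\sigma B(u)$ never falls by $L/2$ within time $2\ell_0$.

Choose $C_0$ large and then $c_0$ small, so that a patient is irregular with probability at most $R^{-3}$. These two constants do not depend on $\varepsilon$ or $d$.

From now on, truncate the free ward by removing patients whose age or score reaches $\ell$. Its scores remain Poisson, with intensity within $o(1)$ of $R\mu$ in total variation. Define $\gamma_j^R(t)$ by replacing each forecast in $\gamma_j(t)$ with the centered sum $\sum_ip_{r'}(y_i(t-r))$ over this ward, divided by $\sqrt R$.

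*Step 3: the planned ward.* At the start $s$ of each slot, consider the patients of the free ward whose label is $s/d$. Each patient is considered at most once. By a fixed rule, select among them:

- $\lfloor\sqrt R\gamma_j^R(s)\rfloor$ patients with scores in $[y_j,y_j+d^2]$ for each $j$, who wait during this slot;
- $\lfloor\nu\sqrt R\rfloor$ patients with scores in $[L,L+d^2]$, who join the *stock* for the next period.

If there are too few candidates, select them all. After selection, a patient's planned score is driven by $B'$, and the free trajectory is continued by simulation. Planned patients are also removed if their age or score reaches $\ell$. For large $R$, this never happens to a regular patient.

Define
$$k^d_y(t)=\frac{p_{t-d}(y+\kappa d+d^2)-p_t(y)}d\ \ge0,\qquad\int_0^\infty k_y^d=1+\kappa+d .$$
For $t$ in the slot starting at $s$, put
$$D(t)=X(t)-R-z\sqrt R+\sqrt R\sum_j\Big[d\!\!\sum_{t-\ell<s'\le t}\!\!\gamma_j^R(s')k_{y_j}^d(t-s')-\gamma_j^R(s)\Big],$$
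where $s'$ runs over slot starts.

During the slot, keep $\lceil\sup_{s\le r\le t}D(r)^+\rceil$ stock patients waiting, for as long as the stock lasts. Use them in order of selection, whether or not they are still present, and use each in one slot only. All other planned patients need beds. Let $\tilde N(t)$ be the planned census.

*Step 4: the main ward.* The main ward has
$$n_1=\big\lceil R+\big(z+(1+\kappa+d)\nu+\varepsilon\big)\sqrt R\,\big\rceil$$
beds. *Flag* every planned patient who is removed at age or score $\ell$. Whenever more than $n_1$ unflagged planned patients need beds, flag further patients until this is no longer so. Take them in decreasing order of their scores at the start of the period, with newcomers last. Erase all flags when the period ends.

A real patient follows the planned trajectory until first flagged. The patient then waits for the period to end and enters a reserve, with score at most $(1+\kappa)\ell$ and a fresh Brownian motion. The planned trajectory is continued by simulation. Switching independent Brownian motions at stopping times preserves their joint law, so this is a valid randomized policy.

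Let $F$ be the number of patients flagged in a period. Flags do not affect the planned ward. The planned ages, the sum in $D$, and the free ages each reach back at most $\ell$. Hence, for large $R$, $F$ depends only on the marked arrivals in the $5\ell$ time units before the period ends. Let $U$ be the number of irregular patients among these arrivals. It is Poisson with mean $O(R^{-2}\log R)$.

*Step 5: flags are rare.* We show that
$$\mathbb P(F>0)\le C/\ell_0. \tag{5}$$

Consider a patient selected at time $s$ from $[y,y+d^2]$. Let $\tau'$ be the time that the $B'$-driven path takes to fall by $y+\kappa d+d^2$. Let $\tau$ be the time that the free path takes to fall by $y$ after $s$. The patient leaves the planned ward by $s+d+\tau'$ and, if regular, remains in the free ward until at least $s+\tau$.

Given the past, the $\tau$ and the $\tau'$ within a selected group are i.i.d. samples of size $O(\sqrt R)$. Apply the DKW inequality with $x=R^{1/3}$ to the $O(\log R)$ relevant groups. Also, by (F2), the total variation of $k_L^d$ tends to zero, so $d\sum_{s'}k_L^d(t-s')\le1+\kappa+d+o(1)$. Therefore, except with probability $Ce^{-cR^{1/6}}$, throughout the period
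$$\tilde N(t)-X(t)\le\sqrt R\Big[\sum_jd\!\!\sum_{t-\ell<s'\le t}\!\!\gamma_j^R(s')k^d_{y_j}(t-s')+(1+\kappa+d)\nu+o(1)\Big]+U. \tag{6}$$
The cruder bound $\tilde N-X\le C\sqrt R\log R$ always holds.

By (F3), each number of candidates is Poisson with mean at least $cR^{0.9}/\log R$. So all relevant selections are complete, except with probability $O(R^{-1})$. Suppose that they are complete, that $U=0$, that (6) holds, and that the stock lasts. Then all stock patients are present throughout the period, and the definition of $D$ shows that at most $n_1$ planned patients need beds. Hence $F=0$.

It remains to bound the probability that the stock runs out. Let $D_s=\sup_{s\le t<s+d}D(t)^+$.

As $R\to\infty$, the central limit theorem for Poisson sums shows that $D(s)/\sqrt R$ converges in law, with bounded second moment. The limit is the same expression with $Z(s)$ and $\gamma_j$ in place of $(X(s)-R)/\sqrt R$ and $\gamma_j^R$. As $d\to0$, (F3) gives $k_{y_j}^d\to k_{y_j}$ uniformly, with uniform exponential tails. The $\gamma_j$ are continuous in $L^1$. So that limit converges in $L^1$ to $Z(s)+Kq(s)-|q_s|-z$.

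Within a slot, the kernel sums vary by $O(d)$. The arrivals and departures of the free ward are each Poisson processes, so $\mathbb E\sup_{s\le t<s+d}|X(t)-X(s)|=O(\sqrt{Rd})$, uniformly in $d$. We can therefore fix $d$ with $d\nu<\varepsilon$ and
$$\limsup_{R\to\infty}\ \mathbb ED_s/\sqrt R<\nu .$$

Adding a patient with free stay $\tau$ changes the period's sum $\sum_sD_s$ by at most $C(1+\tau)$, because the $\gamma_j$ are Lipschitz and the kernels are summable. The integral of the absolute change over the patient's arrival time is at most $C\ell_0(1+\tau)$. The Poincaré inequality gives $\operatorname{Var}\sum_sD_s\le CR\ell_0$.

A complete stock has $(\ell_0/d)\lfloor\nu\sqrt R\rfloor$ patients, and the period uses $\sum_s\lceil D_s\rceil$. Chebyshev's inequality now proves (5).

*Step 6: flags are few.* We show that, for every fixed $a>0$,
$$\mathbb Ee^{aF/\sqrt R}\le C_a\ell_0. \tag{7}$$

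The exponential maximal inequality for Poisson processes, applied on unit intervals, gives
$$\mathbb P\Big(\sup_{\text{period}}(X-R)>x\Big)\le C\ell_0\,e^{-c\min(x^2/R,\,x)} .$$
Put $Y=\sup_{\text{period}}(\tilde N-n_1)^+$. Use (6) where it holds and the cruder bound elsewhere. With the Cauchy–Schwarz inequality, this gives
$$\mathbb Ee^{a(Y+U)/\sqrt R}\le C_a\ell_0,\qquad\mathbb P(Y+U\ge R^{0.8})\le Ce^{-cR^{0.6}} .$$

Call a planned patient *high* if the score at the start of the period is at least $L$. By (F3), there are more than $R^{0.8}$ high patients, except with probability $Ce^{-cR^{0.6}}$. A regular high patient stays for the whole period, even if selected during it.

Just after each overflow flag, at least $n_1$ unflagged patients are present, so at most $Y$ flagged patients are present. High patients are flagged first. It follows that $F\le Y+U$ whenever there are more than $Y+U$ high patients.

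The remaining event has probability at most $Ce^{-cR^{0.6}}$. On it, bound $F$ by the number of arrivals in time $5\ell$. This is Poisson with mean $O(R\log R)$, so its exponential moment at $2a/\sqrt R$ is $e^{O(\sqrt R\log R)}$. By Cauchy–Schwarz, the event contributes $o(1)$. This proves (7).

*Step 7: the reserves.* By Hölder's inequality, (5) and (7),
$$\mathbb Ee^{aF/\sqrt R}-1\le\mathbb P(F>0)^{3/4}\big(\mathbb Ee^{4aF/\sqrt R}\big)^{1/4}=O(\ell_0^{-1/2})\to0 .$$

Provide $m_0=\lceil5\ell/\ell_0\rceil$ reserves of $k=\lceil\varepsilon\sqrt R\rceil$ beds each, and let successive periods use them in rotation. Each reserve receives batches at spacing $\Delta=m_0\ell_0\ge5\ell$. By Step 4, each bound $F$ is independent of that reserve's earlier history. For $w=(2+2\kappa)^{1/k}$ we have $\mathbb Ew^F\to1$, while $\bar y/\Delta\le1+\kappa$. So Lemma 2 applies for large $R$.

In a reserve, a patient's course depends only on later entrants, so the construction is well defined on the whole time axis. The census of those who entered after time $-j\Delta$ increases with $j$ to the full census. Periodicity, Lemma 2 and monotone convergence show that its mean over a cycle is finite. Shifting the time grid uniformly at random makes the policy stationary. Hence
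$$n^*(R)\le n_1+m_0k\le R+\big(\beta+(m_0+3)\varepsilon\big)\sqrt R+O(1).$$
Since $m_0$ is bounded independently of $\varepsilon$, this matches the lower bound.

#### The explicit bounds

Proposition 1 and the central limit theorem give $\beta\ge\kappa\mathbb E(Z(0)-\beta)^+$, so $\beta\ge\beta_->0$. Taking $q=0$ and $z=\Phi^{-1}(\kappa/(1+\kappa))$ in (2) gives $\beta\le\beta_+=\mathbb E[Z(0)\mid Z(0)>z]$. Finally, Jensen's inequality gives
$$e^{\beta_+^2}\le\mathbb E\big[e^{\beta_+Z(0)}\,\big|\,Z(0)>z\big]\le(1+\kappa)e^{\beta_+^2/2},$$
so $\beta_+\le\sqrt{2\log(1+\kappa)}$. ∎
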